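\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Oracle Complexity of Distributional Lifting\\ with Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional lifting minimizes a discrete function by fitting a parametric distribution to its Boltzmann measure and sampling from the fit. The guarantee of Wei and Liang loses a mismatch term that no amount of computation removes, and its cost involves a gradient variance that can be exponential even for linear objectives. We remove both quantities for product distributions. Suppose that at each temperature down to the target, the Boltzmann measure is within Kullback--Leibler divergence $\Delta$ of some unknown product distribution with $N$ parameters. A cross-entropy method with clipped weights then samples the target to total variation error $\eps$ in polynomial time, for any fixed $\Delta$ and $\eps$. It finds an exact minimizer of an integer-valued objective with $N^{e\Delta+5}$ evaluations, up to logarithmic factors. The constant $e=2.718\ldots$ is optimal among all black-box algorithms: on $\{0,1\}^n$, as $\Delta\to\infty$ with $\Delta=o(n)$, the minimax number of evaluations is $(n/\Delta)^{(e+o(1))\Delta}$. We also determine the sharp exponent for sampling at each accuracy. For arbitrary discrepancies that dominate total variation, we show that polynomially many evaluations suffice when the mismatch stays below $1/2$, and that this threshold is exact.
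\end{abstract}

\section{Introduction}

Many methods for discrete optimization search over probability distributions. They draw a batch of candidates, favor the good ones, and fit a new distribution to them. Product distributions are the usual choice because they are cheap to sample and to fit. They are also usually misspecified, since good solutions have correlated coordinates. This raises a quantitative question: how many function evaluations does a given amount of misspecification cost?

The approach has several origins, including the cross-entropy method~\cite{Rub}, estimation-of-distribution algorithms~\cite{MMO}, and model-based annealing~\cite{HH}. Wei and Liang~\cite{WL} recently organized such methods into a framework called \emph{parametric distributional lifting} (PDL). Their sampling theorem and convergence theorem combine into an oracle bound for drawing a near-optimal solution \cite[Theorems~1 and~4, Corollary~5]{WL}. That bound has two limitations, both noted in \cite[Remark~3]{WL}. It needs the approximation error of the family to be small. It also scales with the variance of a stochastic gradient, which may be exponential in the dimension.

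This paper replaces that bound by an explicit one and proves that the new exponent is asymptotically optimal. The only structural parameter is $\Delta$, the largest Kullback--Leibler (KL) approximation error of the product family along the temperature path. First, we show that the mismatch term can be replaced by any $\eps>0$, at a cost that is polynomial for fixed $\Delta$ and $\eps$ (Theorem~\ref{thm:main}). No variance or smoothness bound is assumed, and $\Delta$ need not be small. Second, we prove matching lower bounds for all algorithms that access the objective through its values (Theorem~\ref{thm:sharp}). Third, for any discrepancy that dominates total variation, we obtain polynomial oracle complexity without convexity, provided the mismatch stays below $1/2$ (Theorem~\ref{thm:tv}).

The main difficulty is that a batch of polynomial size can miss a constant fraction of the reference measure. The next fit is then biased, and the bias could grow from one temperature to the next. Our key estimate (Lemma~\ref{lem:refit}) shows that a smoothed product distribution, fitted only to the part that was seen, also controls the part that was missed.

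Section~\ref{sec:frame} states the main guarantee, and Section~\ref{sec:exist} compares it with earlier work. Section~\ref{sec:algo} gives the algorithm, its analysis, and the extension to general discrepancies. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conc} lists open questions. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
Logarithms are natural, $[n]:=\{1,\dots,n\}$, and $(a)_+:=\max\{a,0\}$. A distribution $P$ has entropy $H(P)$ and coordinate marginals $P_i$. Inequalities between distributions are pointwise, and $\delta_v$ is the point mass at $v$. For numbers $u,v\in[0,1]$, $H(u)$ and $\kl(u\|v)$ are the entropy and KL divergence of Bernoulli laws. We often use $H(u)\le u\log(e/u)$. The number of ones in a binary vector is $|x|$.

\section{Distributional Lifting under Misspecification}
\label{sec:frame}

We minimize $f:\X\to\mathbb R$ over $\X=\X_1\times\dots\times\X_n$, where $n\ge2$ and $2\le q_i:=|\X_i|<\infty$. Put $N:=\sum_iq_i$. Constraints may be absorbed into $f$ by a finite penalty, as in \cite[Section~6.1]{WL}. An algorithm can evaluate $f$ and knows a positive bound $F\ge\max f-\min f$. Minimizers need not be unique. The Boltzmann reference and the set of $\delta$-optimal solutions are
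\[
\PP_\tau(x)\propto e^{-f(x)/\tau},\qquad \X_\delta:=\{x\mid f(x)\le\min f+\delta\}.
\]

A PDL scheme chooses a family $\{\pi_\theta\}$ and a discrepancy $D$, and minimizes $D(\pi_\theta,\PP_\tau)$. Let $D^\star_\tau$ be the optimal value. The discrepancy is \emph{TV-dominant} if $\TV\le h(D)$ for a non-decreasing $h$ with $h(0)=0$. In that case \cite[Theorem~1]{WL} gives
\begin{equation}
\label{eq:old}
\pi_\theta(A)\ge\PP_\tau(A)-h\big(D(\pi_\theta,\PP_\tau)\big)\qquad\text{for all }A\subseteq\X.
\end{equation}
The subtracted \emph{mismatch} term is at least $h(D^\star_\tau)$. We work with the following two notions.

\begin{definition}[Path Misspecification]
Let $\Pi$ be the set of product distributions on $\X$. The \emph{total correlation}~\cite{Wat} of $P$ and the \emph{path misspecification} of $f$ are
\[
\TC(P):=\min_{\pi\in\Pi}\KL(P\|\pi)=\sum_iH(P_i)-H(P),\qquad
\Delta_\tau(f):=\sup_{\tau'\ge\tau}\TC(\PP_{\tau'}).
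\]
We write $\Delta_0(f)$ for the supremum over all positive temperatures.
\end{definition}

\begin{definition}[Coverage]
A distribution $\pi$ \emph{$(\Lambda,\eps)$-covers} $P$ if every set $A$ with $P(A)>\eps$ has $\pi(A)>1/\Lambda$.
\end{definition}

Thus $\TC(\PP_\tau)$ equals $D^\star_\tau$ for the product family and the discrepancy $\KL(\PP_\tau\|\pi_\theta)$, which \cite{WL} calls reverse KL.

\subsection{Sampling Guarantee}

The main theorem concerns Algorithm~\ref{algo} below. It returns a sample $X$, an incumbent $x_{\rm best}$, and a product distribution $\hat\pi$.

\begin{theorem}
\label{thm:main}
Let $\tau>0$, $\Delta\ge\Delta_\tau(f)$, $\eps\in(0,1/e]$, and $\zeta\in(0,1)$. Define
\[
s:=\frac{\Delta}{\eps\log(1/\eps)}+2,\qquad b:=\frac{30N}{s\eps^2},
\]
and suppose $s\le N$. Algorithm~\ref{algo} runs for $T=O\big(\log|\X|\cdot\log b\cdot\log(2+\tau^{-1}F\log b)\big)$ rounds and makes
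\[
O\big(b^{\,s+2}\,T\log(NT/\zeta)\big)
\]
evaluations of $f$, with $O(N)$ real arithmetic operations per evaluation. Its outputs satisfy:
\begin{itemize}
\item[(i)] $\Pr(X\in A)\ge\PP_\tau(A)-\eps-\zeta$ for every $A\subseteq\X$;
\item[(ii)] if $\PP_\tau(\X_\delta)>\eps$, then $x_{\rm best}\in\X_\delta$ with probability at least $1-\zeta$;
\item[(iii)] with probability at least $1-\zeta$, $\KL(\PP_\tau\|\hat\pi)\le\eps s\log b$ and $\hat\pi$ $(b^s,\eps)$-covers $\PP_\tau$.
\end{itemize}
\end{theorem}

Part (i) has the form of \eqref{eq:old}, but the loss is now chosen by the user. Misspecification affects only the cost. The condition $s\le N$ is harmless, since otherwise enumeration costs $|\X|\le2^N<2^s$. For optimization the best choice is $\eps=1/e$.

\begin{corollary}
\label{cor:opt}
Let $f$ be integer-valued, $\tau:=1/(2\log|\X|)$, $\Delta\ge\Delta_\tau(f)$, and $e\Delta+2\le N$. With probability at least $1-\zeta$, Algorithm~\ref{algo} finds a minimizer using
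\[
\widetilde O\left(\Big(\frac{222N}{e\Delta+2}\Big)^{e\Delta+4}\log|\X|\right)
\]
evaluations, where $\widetilde O$ hides a fixed polynomial in $\log N$, $\log(2+F)$, and $\log(2/\zeta)$.
\end{corollary}

If $\Delta$ is unknown, one can try $\Delta=0,1,2,\dots$ and keep the incumbent. The guarantee applies as soon as the guess is large enough.

The hypothesis is also implied by a bound on $D^\star$ along the path for other convex schemes. Recall that $D_\phi(P\|\pi):=\E_\pi[\phi(P/\pi)]$, where $\phi$ is convex and $\phi(1)=0$. The condition on $\phi''$ below is the one used to prove convexity in \cite[Theorem~2]{WL}.

\begin{proposition}
\label{prop:convex}
Let $\phi\in C^2(0,\infty)$ be strictly convex, with $r^2\phi''(r)\ge\int_0^rt\phi''(t)\,dt$ for all $r>0$. Put $c_\phi:=\int_0^1t\phi''(t)\,dt>0$. For the discrepancy $D_\phi(\PP_\tau\|\pi_\theta)$ and any family of fully supported product distributions, $\TC(\PP_\tau)\le D^\star_\tau/c_\phi$.
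\end{proposition}

\begin{remark}
Unlike \eqref{eq:old}, Theorem~\ref{thm:main} concerns product distributions and involves all temperatures above $\tau$. Proposition~\ref{prop:limits} shows that neither restriction can simply be dropped. The discrete Gaussian, coordinatewise mixture, logit, and neural-logit families of \cite[Section~4.3]{WL} all lie in $\Pi$, so their KL approximation errors bound $\TC$ from above. The stretched exponential references of \cite{WL} are Boltzmann references for $f^p$, so they are covered as well.
\end{remark}

\section{Existing Guarantees}
\label{sec:exist}

Table~\ref{tab} summarizes the bounds discussed in this section.

\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Main assumption & Loss in probability & Evaluations\\
\midrule
\cite[Corollary~5]{WL} & convexity, smoothness, variance $\sigma^2$ & at least $h(D^\star_\tau)$ & grows linearly in $\sigma^2$\\
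\cite{BP} & a proposal with $\KL\le\Delta$ is given & any $\eps$ & $e^{O(\Delta/\eps)}$\\
Theorem~\ref{thm:main} & $\Delta_\tau(f)\le\Delta$ & any $\eps\le1/e$ & $N^{\Delta/(\eps\log(1/\eps))+5}$\\
\bottomrule
\end{tabular}
\caption{Sampling guarantees for fixed $\Delta$ and $\eps$, omitting logarithmic factors and $\zeta$.}
\label{tab}
\end{table}

\subsection{Stochastic Gradient Analysis}

The oracle bound of \cite[Corollary~5]{WL} contains a uniform bound $\sigma^2$ on the variance of the score-function gradient at the target temperature. If the family contains the uniform distribution, this quantity can be as large as the cost of blind search.

\begin{proposition}
\label{prop:var}
Consider $\X=\{0,1\}^n$, reverse KL, and product logits with $\theta=0$ feasible. Then $\sigma^2\ge\frac n2\big(2^n\PP_\tau(A)^2/|A|-2\big)$ for every nonempty $A$.
\end{proposition}

For $f(x)=|x|$ and $\tau\le1/\log n$, the minimizer has mass at least $1/e$. Hence $\sigma^2=\Omega(n2^n)$, although $\Delta_\tau(f)=0$. This comparison concerns the bound in \cite{WL}. We make no claim about their algorithm when it is run with cooling.

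\subsection{Importance Sampling and Annealed Refitting}

When a proposal is given, its KL divergence from the target governs importance sampling~\cite{CD} and approximate rejection sampling~\cite{BP}. Here the proposal must be found. Theorem~\ref{thm:sharp} shows that this changes the base of the exponential from a constant to about $n/\Delta$.

Fitting a model to successively colder Boltzmann measures is an established idea~\cite{MMO,HH,Sch}. The closest finite-sample analysis we know is by Awasthi, Gollapudi, Kumar, and Munagala~\cite{AGKM}, who also carry a coverage property along the temperature path. Their general result assumes that the learned model covers the target within a polynomial factor. We derive coverage from the existence of a product approximation, using samples that may miss a constant fraction of the target.

The parts of our algorithm are known. Clipping importance weights appears in~\cite{Ion}, and clipping at an order statistic in~\cite{KM}. Keeping marginals away from zero is standard for estimation-of-distribution algorithms; see~\cite{Witt}. Similar cooling schedules appear in~\cite{SVV}, and the weighted marginal update is the one in \cite[Section~4.1]{WL}. What we add is the refitting estimate and the resulting sharp complexity.

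\section{The Algorithm}
\label{sec:algo}

\subsection{Main Algorithm: Clipped Cross-Entropy Annealing}

For $\gamma\in(0,1]$, define the temperatures
\begin{equation}
\label{eq:sched}
\tau_0:=\infty,\qquad\tau_1:=\max\{F/\gamma,\tau\},\qquad
\tau_{t+1}:=\max\Big\{\frac{\tau_t}{1+\gamma/\log|\X|},\tau\Big\}\quad(t\ge1).
\end{equation}
Here $\PP_\infty$ is uniform. Let $T$ be the first index with $\tau_T=\tau$. With $s$ and $b$ as in Theorem~\ref{thm:main}, the algorithm uses
\begin{equation}
\label{eq:par}
\gamma:=\frac1{\log b},\quad\rho:=\frac{s\eps}{8N},\quad\Lambda:=b^s,\quad
M:=\Big\lceil\rho^{-2}\log\frac{(N+4)T}{\zeta}\Big\rceil,\quad K:=\lceil2M\Lambda\rceil.
\end{equation}

\begin{algorithm}[h]
\caption{Clipped Cross-Entropy Annealing}
\label{algo}
\begin{algorithmic}[1]
\State $\pi^1\gets$ the uniform distribution on $\X$
\For{$t=1,\dots,T$}
\State define $w(x):=e^{-f(x)/\tau_t}/\pi^t(x)$
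\State draw $K$ points from $\pi^t$; let $c$ be the $M$-th largest of their weights \Comment{pilot batch}
\State draw new points from $\pi^t$, accepting each with probability $\min\{1,w(x)/c\}$,
\Statex \hspace{3em}until $M$ are accepted; abort if $4K$ draws do not suffice \Comment{elite points}
\State $\hat Q\gets$ the empirical distribution of the accepted points
\State $\pi^{t+1}\gets$ the product with marginals $\pi^{t+1}_i(j)=(\hat Q_i(j)+2\rho)/(1+2\rho q_i)$
\EndFor
\State \Return the first accepted point $X$ of round $T$, the best evaluated point $x_{\rm best}$, and $\hat\pi:=\pi^{T+1}$
\end{algorithmic}
\end{algorithm}

An aborted run returns arbitrary outputs. No normalizing constant is needed.

\subsection{Convergence Analysis}

We show that $\pi^t$ $(\Lambda,\eps)$-covers $\PP_{\tau_t}$ in every round. The first three lemmas use standard arguments. They control the cooling step, turn a KL bound into coverage, and describe the elite points.

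\begin{lemma}
\label{lem:sched}
The schedule \eqref{eq:sched} satisfies $\PP_{\tau_t}\le e^\gamma\PP_{\tau_{t-1}}$ for $t\in[T]$, and $T=O\big(\gamma^{-1}\log|\X|\cdot\log(2+F/(\gamma\tau))\big)$.
\end{lemma}

\begin{lemma}
\label{lem:cover}
If $P(A)\ge u>0$, then $u\log(1/\pi(A))\le\KL(P\|\pi)+H(u)$.
\end{lemma}

\begin{lemma}
\label{lem:elite}
Let $P$ and $\pi$ be fully supported, $w\propto P/\pi$, $\Lambda\ge1$, and $K\ge2M\Lambda$. Run Lines~4--5 with proposal $\pi$, and put $U:=\{w>c\}$ and $Q\propto\pi\min\{w,c\}$. Call the pilot batch \emph{good} if $\pi(U)\le1/\Lambda$ and $\pi(w\ge c)\ge M/(2K)$.
\begin{itemize}
\item[(a)] $Q\le P/(1-P(U))$ everywhere and $Q\ge P$ outside $U$. Hence $\TV(P,Q)\le P(U)$.
\item[(b)] The pilot batch is good with probability at least $1-2e^{-M/6}$.
\item[(c)] Given the pilot batch, the accepted points of an unlimited stream of draws are i.i.d.\ with law $Q$. If the pilot batch is good, Line~5 aborts with probability at most $e^{-M/4}$.
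\end{itemize}
\end{lemma}

The next lemma is the central estimate. In it, $Q$ arises from $P$ by deleting an arbitrary portion of mass $\eps$ and renormalizing.

\begin{lemma}[Refitting]
\label{lem:refit}
Let $\eps\in(0,1/e]$ and $\rho\in(0,e^{-3}]$. Let $P$ be fully supported and let $Q\le P/(1-\eps)$ be a distribution. If $\pi\in\Pi$ satisfies $\pi_i(j)\ge(Q_i(j)+\rho)/(1+2\rho q_i)$ for all $i,j$, then
\[
\KL(P\|\pi)\le\TC(P)+\frac{\log(1/\rho)}{\log(1/\eps)}\big(\TC(P)+H(\eps)\big)+2\rho N.
\]
\end{lemma}

Informally, if mass $\eps$ is missed, the refitted distribution has KL error about $\Delta\log N/\log(1/\eps)$. By Lemma~\ref{lem:cover}, a new batch of size $N^s$ then misses mass about $\Delta/(s\log(1/\eps))$. The missed mass does not grow when $s\eps\log(1/\eps)\ge\Delta$. The constant $e$ appears because $\max_\eps\eps\log(1/\eps)=1/e$.

\subsection{Extension to General Discrepancies}

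Let $\eta_\tau:=\min_{\pi\in\Pi}\TV(\PP_\tau,\pi)$. For every TV-dominant discrepancy and every product $\pi_\theta$, we have $\eta_\tau\le h(D(\pi_\theta,\PP_\tau))$. The next theorem therefore applies to any such scheme, convex or not, whose mismatch stays below $1/2$ by a fixed margin. It attains the best value of the bound \eqref{eq:old}, up to $\eps+\zeta$.

\begin{theorem}
\label{thm:tv}
Suppose $\eta_{\tau'}\le\eta<1/2$ for all $\tau'\ge\tau$. Let $0<\eps\le(1-2\eta)/5$ and $\zeta\in(0,1)$. There is an algorithm that makes
\[
N^{O(\eps^{-1}\log(1/\eps))}\cdot\mathrm{poly}\big(\log(2+F/\tau),\log(2/\zeta)\big)
\]
evaluations and returns $X$ with $\Pr(X\in A)\ge\PP_\tau(A)-\eta_\tau-\eps-\zeta$ for all $A\subseteq\X$.
\end{theorem}

This algorithm refits with the minimum distance estimator of Yatracos~\cite{Yat}. We bound its evaluations only, not its running time.

\section{Lower Bounds}
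\label{sec:lower}

\subsection{The Optimal Exponent}

Consider objectives $f:\{0,1\}^n\to\mathbb Z$ with $|f|\le n^2$, and adaptive randomized algorithms with unlimited computation. Let $\cost_{\rm opt}(n,\Delta)$ be the least evaluation budget with which an algorithm returns a minimizer with probability at least $2/3$ whenever $\Delta_0(f)\le\Delta$. Let $\cost_\eps(n,\Delta)$ be the least budget with which an algorithm, given any $\tau\ge1/n$, returns $X$ satisfying $\Pr(X\in A)\ge\PP_\tau(A)-\eps$ for all $A$ whenever $\Delta_\tau(f)\le\Delta$. Define
\[
\omega(\eps):=\max_{0<u\le\eps}u\log(1/u)=
\begin{cases}\eps\log(1/\eps),&\eps\le1/e,\\ 1/e,&\eps\ge1/e.\end{cases}
\]

\begin{theorem}
\label{thm:sharp}
Fix $\eps\in(0,1)$. As $\Delta\to\infty$ and $\Delta/n\to0$,
\[
\cost_{\rm opt}(n,\Delta)=\Big(\frac n\Delta\Big)^{(e+o(1))\Delta},\qquad
\cost_\eps(n,\Delta)=\Big(\frac n\Delta\Big)^{(1+o(1))\Delta/\omega(\eps)}.
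\]
Moreover, for each sufficiently large fixed $\Delta$, as $n\to\infty$,
\[
n^{e\Delta-O(\log\Delta)}\le\cost_{\rm opt}(n,\Delta)\le n^{e\Delta+5+o(1)}.
\]
\end{theorem}

The upper bounds are attained by Algorithm~\ref{algo}. The lower bounds use the usual hidden-optimum argument of black-box complexity~\cite{DJW}. To obtain the constant $e$, we hide all $k$-subsets of a larger set $S$, which costs little total correlation.

\begin{lemma}
\label{lem:hard}
Let $k,r,m$ be positive integers with $2k\le m\le n$ and $\binom nr\ge2n^2\binom mk$. For $S\subseteq[n]$ with $|S|=m$, let $\mathcal H_S$ be the set of $x$ with $|x|=k$ and support in $S$. Put
\[
f_0(x):=n(|x|-r)_+,\qquad
f_S(x):=\begin{cases}-1,&x\in\mathcal H_S,\\ f_0(x),&\text{otherwise.}\end{cases}
\]
The references $\PP_\tau$ of $f_S$ and $\PP^0_\tau$ of $f_0$ satisfy $\PP_\tau=(1-u)\PP^0_\tau+u\,\mathrm{Unif}(\mathcal H_S)$. The weight $u=u(\tau)$ does not depend on $S$, increases continuously from $0$ as $\tau$ decreases from $\infty$, and has $u(1/n)\ge1-(2/e)^n$. For every $\tau>0$,
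\begin{equation}
\label{eq:hard}
\TC(\PP_\tau)\le ku\log(1/u)+r+1+\tfrac12\log k+k^2/m.
\end{equation}
\end{lemma}

\subsection{Necessity of the Assumptions}

\begin{proposition}
\label{prop:limits}
There are two classes of objectives, each with a unique minimizer, on which finding the minimizer with constant probability takes $\Omega(2^n)$ evaluations:
\begin{itemize}
\item[(a)] a class on $\{0,1\}^n$ with $\eta_\tau\le1/2$ for all $\tau$, for which $\TC(\PP_{1/n})$ and $1-\PP_{1/n}(\X_0)$ are both $e^{-\Omega(n)}$;
\item[(b)] a class on $\{0,1,2,3\}^n$ with $\min_\pi\KL(\PP_\tau\|\pi)\le e^{-\Omega(n)}$ uniformly in $\tau$, where $\pi$ ranges over Markov chains $\pi(x_1)\prod_{i\ge2}\pi(x_i\mid x_{i-1})$.
\end{itemize}
\end{proposition}

Part (a) shows that a good fit at the target temperature alone does not suffice, and that the threshold $1/2$ in Theorem~\ref{thm:tv} is exact. Part (b) shows that Theorem~\ref{thm:main} has no analogue for Markov chains, even though their reverse KL problem is convex in the transition probabilities.

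\section{Conclusion}
\label{sec:conc}

With product distributions, misspecification need not limit the accuracy of distributional lifting. It determines the exponent of the cost, and a clipped cross-entropy method attains the optimal exponent to leading order.

Two questions remain open. First, for fixed $\Delta$ our upper and lower exponents differ by $O(\log\Delta)$. Second, we do not know whether the guarantee of Theorem~\ref{thm:tv} can be attained in polynomial time up to the threshold $1/2$.

\appendix
\section{Mathematical Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Lemmas~\ref{lem:sched}--\ref{lem:refit}, which are proved below. Since $s\le N$, we have $b\ge30/\eps^2$, $\gamma\le1$, and $\rho\le1/(8e)<e^{-3}$. Each round makes at most $5K$ evaluations, and $1/\rho\le b$. With Lemma~\ref{lem:sched}, this gives the stated counts. Drawing a point and computing its weight take $O(N)$ operations, and the order statistic is found in linear time.

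Let $U$ and $Q$ be as in Lemma~\ref{lem:elite} for the current round. Call the round \emph{successful} if its pilot batch is good, it does not abort, and $\hat Q_i(j)\ge Q_i(j)-\rho$ for all $i,j$. Apply Hoeffding's inequality to the first $M$ accepted points of the unlimited stream. Together with Lemma~\ref{lem:elite}, it shows that a round fails with conditional probability at most
\[
3e^{-M/6}+Ne^{-2M\rho^2}\le(N+3)e^{-M\rho^2}\le\frac{(N+3)\zeta}{(N+4)T}.
\]
So all rounds succeed except with probability at most $(N+3)\zeta/(N+4)$.

We claim that if the rounds before $t$ succeed, then $\pi^t$ $(\Lambda,\eps)$-covers $\PP_{\tau_t}$. For $t=1$, Lemma~\ref{lem:sched} shows that $\PP_{\tau_1}(A)>\eps$ implies $\pi^1(A)>\eps/e>1/\Lambda$.

Suppose the claim holds at $t$ and round $t$ succeeds. Write $P:=\PP_{\tau_t}$. Since $\pi^t(U)\le1/\Lambda$, coverage gives $P(U)\le\eps$, and hence $Q\le P/(1-\eps)$. Also $\hat Q_i(j)+2\rho\ge Q_i(j)+\rho$, so Lemma~\ref{lem:refit} applies to $\pi^{t+1}$. As $\eps\le1/e$, we have $H(\eps)\le2\eps\log(1/\eps)$, and thus $\TC(P)+H(\eps)\le s\eps\log(1/\eps)$. Therefore
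\begin{equation}
\label{eq:inv}
\begin{aligned}
\KL(P\|\pi^{t+1})+H(\eps)
&\le\Big(1+\frac{\log(1/\rho)}{\log(1/\eps)}\Big)s\eps\log(1/\eps)+2\rho N\\
&=s\eps\Big(\log\frac{8N}{s\eps^2}+\frac14\Big)\le s\eps(\log b-1),
\end{aligned}
\end{equation}
where the last step uses $8e^{5/4}<30$. Now let $P'\le e^\gamma P$ be a distribution and let $P'(A)>\eps$. Apply Lemma~\ref{lem:cover} to $P$ with $u=\eps e^{-\gamma}$. Since $H(u)\le H(\eps)$,
\[
\log\frac1{\pi^{t+1}(A)}\le e^\gamma s(\log b-1)=e^\gamma(1-\gamma)\log\Lambda<\log\Lambda.
\]
So $\pi^{t+1}$ $(\Lambda,\eps)$-covers $P'$. Taking $P'=\PP_{\tau_{t+1}}$ completes the induction. Taking $t=T$ and $P'=P$, together with \eqref{eq:inv}, proves (iii).

For (ii), suppose the rounds before $T$ succeed. Then $\pi^T(\X_\delta)>1/\Lambda$, so the last pilot batch misses $\X_\delta$ with probability at most $e^{-K/\Lambda}\le e^{-2M}\le\zeta/(N+4)$. The total failure probability is at most $\zeta$.

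For (i), let $\mathcal E$ be the event that the rounds before $T$ succeed and the last pilot batch is good. On $\mathcal E$ we have $\TV(\PP_\tau,Q)\le\PP_\tau(U)\le\eps$. Given the history through that batch, the first accepted point of the unlimited stream has law $Q$. It equals $X$ unless round $T$ aborts. Hence
\[
\Pr(X\in A)\ge\PP_\tau(A)-\eps-\Pr(\mathcal E^c)-\Pr(\mathcal E\text{ holds and round $T$ aborts}).
\]
The last two events are disjoint and each implies that some round fails. Their probabilities sum to at most $\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
A non-optimal point has at most $e^{-1/\tau}=|\X|^{-2}$ times the mass of a minimizer. So $\PP_\tau(\X_0)\ge1/2>1/e$. Apply Theorem~\ref{thm:main}(ii) with $\eps=1/e$. Then $s=e\Delta+2$ and $b=30e^2N/s\le222N/s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $I(r):=\int_0^rt\phi''(t)\,dt$. The hypothesis reads $rI'(r)\ge I(r)$, so $I(r)/r$ is non-decreasing. The function $r\phi'(r)-\phi(r)-I(r)$ has zero derivative. Adding a multiple of $r-1$ to $\phi$ changes neither $D_\phi$ nor $I$, so we may assume this function vanishes. As in the proof of \cite[Theorem~2]{WL}, set $g(v):=e^{-v}\phi(e^v)$. Then $g'(v)=I(e^v)/e^v$, so $g$ is convex with $g(0)=0$ and $g'(0)=c_\phi$. Thus $\phi(r)\ge c_\phi r\log r$. It follows that $D_\phi(\PP_\tau\|\pi)\ge c_\phi\KL(\PP_\tau\|\pi)\ge c_\phi\TC(\PP_\tau)$ for every $\pi$ in the family.
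\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
At $\theta=0$, the score $\nabla\log\pi_\theta(x)$ has $2n$ entries equal to $\pm1/2$, so its squared norm is $n/2$. The gradient estimator is $G=(a-2^n\PP_\tau(x))\nabla\log\pi_\theta(x)$, where $x$ is uniform and $a$ is a constant baseline, possibly zero. Hence $\E\|G\|^2\ge\frac n2(2^n\sum_x\PP_\tau(x)^2-1)$. Also $\|\E G\|^2=\|\E_{\PP_\tau}\nabla\log\pi_\theta\|^2\le n/2$. Finally, $\sum_x\PP_\tau(x)^2\ge\PP_\tau(A)^2/|A|$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
Shift $f$ so that $\min f=0$, and put $Z(\beta):=\sum_xe^{-\beta f(x)}\ge1$. Let $\beta:=1/\tau_{t-1}$, $\beta':=1/\tau_t$, and $P:=\PP_{\tau_{t-1}}$. By $f\ge0$ and Jensen's inequality,
\[
\frac{\PP_{\tau_t}(x)}{P(x)}\le\frac{Z(\beta)}{Z(\beta')}=\frac1{\E_Pe^{-(\beta'-\beta)f}}\le e^{(\beta'-\beta)\E_Pf}.
\]
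For $t=1$ the exponent is at most $F/\tau_1\le\gamma$. For $t>1$ we have $\beta'-\beta\le\gamma\beta/\log|\X|$ and $\beta\E_Pf=H(P)-\log Z(\beta)\le\log|\X|$, so it is again at most $\gamma$. The bound on $T$ follows from $\log(1+v)\ge v/2$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
If $\pi(A)\ge u$, the left side is at most $u\log(1/u)\le H(u)$. Otherwise $\pi(A)<u\le P(A)$. Data processing and monotonicity of $\kl$ then give
\[
\KL(P\|\pi)\ge\kl(P(A)\|\pi(A))\ge\kl(u\|\pi(A))\ge u\log(1/\pi(A))-H(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elite}]
The measure $\nu:=P\min\{1,c/w\}$ is proportional to $Q$. It is at most $P$, equals $P$ outside $U$, and has total mass in $[1-P(U),1]$. Here $P(U)<1$ because $c$ is a value of $w$. This proves (a).

We use two Chernoff bounds for a binomial variable $Y$. If $\E Y\ge2M$, then $\Pr(Y<M)\le e^{-M/4}$. If $\E Y\le M/2$, then $\Pr(Y\ge M)\le e^{-M/6}$. Let $c^-$ be the largest value $v$ of $w$ with $\pi(w\ge v)\ge2M/K$, and let $c^+$ be the largest with $\pi(w\ge v)\ge M/(2K)$. Then $\pi(w>c^-)<2M/K$ and $\pi(w>c^+)<M/(2K)$. Except with probability $2e^{-M/6}$, at least $M$ pilot weights are $\ge c^-$ and fewer than $M$ exceed $c^+$. In that case $c^-\le c\le c^+$, and the batch is good. This proves (b).

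The first statement in (c) is rejection sampling. After a good pilot batch, each draw is accepted with probability at least $M/(2K)$. So $4K$ draws give at least $2M$ acceptances in expectation, and the first Chernoff bound applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refit}]
Write $L:=\log(1/\eps)\ge1$, $\ell:=\log(1/\rho)\ge3$, and $\kappa:=\ell/L$. We compare two divergences through their generating functions, a standard device~\cite{SV}, and then sum over the coordinates.

\emph{Step 1: a scalar inequality.} For $0\le y\le1/(1-\eps)$, let $p(y):=1-(1-\eps)y$ and $J(y):=\kl(p(y)\|\eps)$. We claim that
\begin{equation}
\label{eq:scalar}
\log\frac1{\max\{y,\rho\}}+y-1\le\kappa J(y).
\end{equation}
Let $g(y):=\kappa J(y)-(y-1-\log y)$. Then $g(1)=g'(1)=0$ and
\[
y^2g''(y)=\kappa\,\frac{1-p(y)}{p(y)}-1.
\]
The right side increases with $y$ and is negative near $0$. It is positive at $y=1$, since $(1-\eps)/\eps\ge L$ and $\ell>1$. So there is $y_0\in(0,1)$ such that $g$ is concave on $(0,y_0]$ and convex on $[y_0,1/(1-\eps)]$. On the convex part, $g\ge0$.

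Next, $1-p(\rho)\le\rho$, so
\[
J(\rho)\ge(1-\rho)L-H(\rho)\ge(1-\rho)L-\rho(\ell+1)\ge L\big(1-\rho(\ell+2)\big).
\]
Hence $g(\rho)\ge1-(\ell+1)^2e^{-\ell}\ge1-16e^{-3}>0$. If $\rho<y_0$, concavity gives $g\ge0$ on $[\rho,y_0]$. This proves \eqref{eq:scalar} for $y\ge\rho$. As $y$ decreases from $\rho$ to $0$, the left side of \eqref{eq:scalar} decreases and $J$ increases. So \eqref{eq:scalar} holds throughout.

\emph{Step 2: one coordinate.} Write $P=(1-\eps)Q+\eps R$, where $R$ is a distribution. Draw $Y$ from this mixture, and let $B$ indicate the component $R$. With $y_j:=Q_i(j)/P_i(j)$ we have $\Pr(B=1\mid Y_i=j)=p(y_j)$. The mutual information is therefore $I(B;Y_i)=\sum_jP_i(j)J(y_j)$. Also $Q_i(j)+\rho\ge P_i(j)\max\{y_j,\rho\}$ and $\sum_jP_i(j)(y_j-1)=0$. By \eqref{eq:scalar},
\[
\KL(P_i\|\pi_i)\le\log(1+2\rho q_i)+\sum_jP_i(j)\log\frac1{\max\{y_j,\rho\}}\le2\rho q_i+\kappa I(B;Y_i).
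\]

\emph{Step 3: all coordinates.} Subadditivity of conditional entropy gives
\[
\sum_iI(B;Y_i)\le\sum_iH(Y_i)-H(Y\mid B)=\TC(P)+I(B;Y)\le\TC(P)+H(\eps).
\]
The lemma follows from the identity $\KL(P\|\pi)=\TC(P)+\sum_i\KL(P_i\|\pi_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $\mathcal A$ be the class of sets $\{x\mid\sum_ia_i(x_i)>0\}$ with $a_i:\X_i\to\mathbb R$, and put $\|\nu\|_{\mathcal A}:=\max_{A\in\mathcal A}|\nu(A)|$. This class has VC dimension at most $N$, so $|\mathcal A|\le(|\X|+1)^N$ by Sauer's lemma. For $\pi,\pi'\in\Pi$ we have $\TV(\pi,\pi')=\|\pi-\pi'\|_{\mathcal A}$. Indeed, $\{\pi>\pi'\}\in\mathcal A$ under full support, and the general case follows by continuity.

\emph{The algorithm.} Use \eqref{eq:sched} with $\gamma=\eps$. Set
\[
\log\Lambda:=\frac{72\log N\log(1/\eps)+2}{\eps},\quad
M:=\Big\lceil\frac{N\log(|\X|+1)+\log(5T/\zeta)}{\eps^2}\Big\rceil,\quad K:=\lceil2M\Lambda\rceil.
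\]
Let $\hat\mu^0$ be uniform. In round $t$, let $\pi^t\in\Pi$ have marginals $(\hat\mu^{t-1}_i(j)+1/N)/(1+q_i/N)$. Run Lines~3--6, and let $\hat\mu^t$ minimize $\|\mu-\hat Q\|_{\mathcal A}$ over $\mu\in\Pi$. Return the first accepted point of round $T$. There are at most $5KT$ evaluations, which is within the stated bound.

Call a round successful if its pilot batch is good, it does not abort, and $\|Q-\hat Q\|_{\mathcal A}\le\eps$. By Lemma~\ref{lem:elite} and Hoeffding's inequality, a round fails with probability at most $3e^{-M/6}+2|\mathcal A|e^{-2M\eps^2}\le\zeta/T$.

\emph{The invariant.} Let $\mu^t\in\Pi$ be closest to $\PP_{\tau_t}$ in total variation, so that $\mu^0=\hat\mu^0$. We show that $\TV(\hat\mu^t,\mu^t)\le1-\eps$ as long as the rounds succeed. Assume this at $t-1$. Lemma~\ref{lem:sched} gives $\TV(\PP_{\tau_{t-1}},\PP_{\tau_t})\le1-e^{-\eps}\le\eps$, so $\TV(\mu^{t-1},\mu^t)\le2\eta+\eps\le1-\eps$.

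Define a metric on $\Pi$ by $d(\pi,\pi')^2:=\sum_{i,j}\big(\sqrt{\pi_i(j)}-\sqrt{\pi'_i(j)}\big)^2$. Since the Hellinger affinity factorizes,
\[
1-\TV(\pi,\pi')\le\sum_x\sqrt{\pi(x)\pi'(x)}\le e^{-d(\pi,\pi')^2/2}.
\]
The triangle inequality now gives $d(\hat\mu^{t-1},\mu^t)^2\le8\log(1/\eps)$. For $y,z\in[0,1]$,
\[
y\log\frac y{z+1/N}-y+z\le9\log N\,(\sqrt y-\sqrt z)^2.
\]
Indeed, if $y\le4z$ and $z>0$, the left side is at most $(y-z)^2/z\le9(\sqrt y-\sqrt z)^2$. If $y>4z$, it is at most $y\log N\le4\log N(\sqrt y-\sqrt z)^2$. The case $y=z=0$ is trivial. Summing over $i,j$ and using $\sum_i\log(1+q_i/N)\le1$ yields
\[
\KL(\mu^t\|\pi^t)\le72\log N\log(1/\eps)+1.
\]
By Lemma~\ref{lem:cover}, $\pi^t$ $(\Lambda,\eps)$-covers $\mu^t$. A good pilot batch thus has $\mu^t(U)\le\eps$. Since $Q\ge\PP_{\tau_t}$ outside $U$,
\[
\TV(\mu^t,Q)=\sum_x(\mu^t(x)-Q(x))_+\le\mu^t(U)+\TV(\mu^t,\PP_{\tau_t})\le\eps+\eta.
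\]
If the round succeeds, then $\TV(\hat\mu^t,\mu^t)\le2\|\mu^t-\hat Q\|_{\mathcal A}\le2\eta+4\eps\le1-\eps$. This proves the invariant.

In round $T$, a good pilot batch gives $\TV(\PP_\tau,Q)\le\PP_\tau(U)\le\eta_\tau+\eps$. The conclusion follows as in the proof of Theorem~\ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bounds.} Here $N=2n$ and $F=2n^2$. In the stated limit, $\log n=o(\Delta\log(n/\Delta))$. Both upper bounds on $\cost_{\rm opt}$ therefore follow from Corollary~\ref{cor:opt}. For $\cost_\eps$, fix $\zeta\in(0,\eps)$ and apply Theorem~\ref{thm:main}(i) with accuracy $\min\{\eps-\zeta,1/e\}$. This gives $\log\cost_\eps\le(1+o(1))\Delta\log(n/\Delta)/\omega(\eps-\zeta)$. Let $\zeta\to0$.

\emph{Lower bounds.} Take $S$ uniformly at random in Lemma~\ref{lem:hard}. A fixed point lies in $\mathcal H_S$ with probability at most $\binom mk/\binom nk\le(m/n)^k$. Fix the random bits of an algorithm with budget $B$ and run it on $f_0$, stopping it if it exceeds the budget. Its run on $f_S$ is identical unless one of these queries lies in $\mathcal H_S$. A union bound over the queries and the output, averaged over the random bits, gives
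\begin{equation}
\label{eq:hit}
\Pr(\text{the output on $f_S$ lies in }\mathcal H_S)\le(B+1)(m/n)^k.
\end{equation}

Fix $\alpha\in(0,1/2]$ with $\eps+\alpha<1$. Let $\omega':=1/e$ for optimization and $\omega':=\omega(\eps+\alpha)$ for sampling. Choose
\[
k:=\lfloor\Delta/(\omega'+3\alpha)\rfloor,\qquad r:=\lceil\alpha k\rceil,\qquad m:=\lceil k/\alpha\rceil.
\]
Then $r\to\infty$, $r/n\to0$, and $m=O(r)$. So $\log\binom nr\ge r\log(n/r)$ grows faster than both $m$ and $\log n$. Since $\binom mk\le2^m$, Lemma~\ref{lem:hard} eventually applies. Whenever $u\log(1/u)\le\omega'$, the right side of \eqref{eq:hard} is at most $k(\omega'+2\alpha)+2+\frac12\log k$, which is at most $\Delta$ for large $k$.

For optimization this gives $\Delta_0(f_S)\le\Delta$, and the output must lie in $\mathcal H_S$ with probability at least $2/3$. For sampling, choose $\tau\ge1/n$ with $u(\tau)=\eps+\alpha$. Then $\Delta_\tau(f_S)\le\Delta$ by monotonicity of $u$, and the output must lie in $\mathcal H_S$ with probability at least $\alpha$. In both cases \eqref{eq:hit} gives $B+1\ge\alpha(n/m)^k$, so
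\[
\log B\ge(1-o(1))\frac{\Delta}{\omega'+3\alpha}\log\frac n\Delta.
\]
Let $\alpha\to0$.

For fixed $\Delta$, take $r=3$ and $m=k^2$, with $k\ge2$ the largest integer such that $k/e+5+\frac12\log k\le\Delta$. Lemma~\ref{lem:hard} applies for large $n$. Then \eqref{eq:hit} gives $B=\Omega(n^k)$, and $k=e\Delta-O(\log\Delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Put $\beta:=1/\tau$, $P^0:=\PP^0_\tau$, $R:=\mathrm{Unif}(\mathcal H_S)$, and $Z^0:=\sum_xe^{-\beta f_0(x)}$. Note that $(n/r)^r\le\binom nr\le Z^0\le2^n$. Since $f_0$ is constant on $\mathcal H_S$, the decomposition holds with
\[
\frac u{1-u}=\binom mk\frac{e^\beta-e^{-\beta n(k-r)_+}}{Z^0}.
\]
The numerator increases from zero with $\beta$, and $Z^0$ is non-increasing. At $\beta=n$ the ratio is at least $(e^n-1)/2^n$. This gives the claims about $u$. By convexity of KL, every $\pi\in\Pi$ satisfies
\begin{equation}
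\label{eq:mix}
\TC(\PP_\tau)\le(1-u)\KL(P^0\|\pi)+u\KL(R\|\pi).
\end{equation}
Let $\lambda:=e^{-\beta n}$. We choose $\pi$ according to the size of $\lambda$.

\emph{Case $\lambda\ge r/n$.} Take $\pi=\mu_\lambda$, where $\mu_\lambda(x):=\lambda^{|x|}(1+\lambda)^{-n}$. We have $e^{-\beta f_0(x)}\le\lambda^{|x|-r}$, with equality when $|x|\ge r$. Hence $P^0\le\mu_\lambda/\mu_\lambda(|x|\ge r)$. Moreover,
\[
\mu_\lambda(|x|\ge r)\ge\mu_{r/n}(|x|\ge r)\ge\binom nr\Big(\frac rn\Big)^r\Big(1+\frac rn\Big)^{-n}\ge e^{-r},
\]
so $\KL(P^0\|\pi)\le r$. In this case $e^\beta\le n^{1/n}\le2$, so $u\le2\binom mk/\binom nr\le n^{-2}$. Also $\pi\ge(n+1)^{-n}$, so $\KL(R\|\pi)\le n^2$. Thus \eqref{eq:mix} gives $\TC(\PP_\tau)\le r+1$.

\emph{Case $\lambda<r/n$.} Let coordinate $i$ of $\pi$ have odds $\lambda_i:=r/n+uk/m$ for $i\in S$ and $\lambda_i:=r/n$ otherwise. Since $\sum_i\lambda_i=r+uk$,
\[
\pi(x)\ge e^{-r-uk}\prod_i\lambda_i^{x_i}.
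\]
We have $P^0(x)\le(r/n)^{|x|-r}/Z^0\le(r/n)^{|x|}$, so $\KL(P^0\|\pi)\le r+uk$. On $\mathcal H_S$ we have $\pi\ge e^{-r-uk}(uk/m)^k$. Using $1-v\ge e^{-2v}$ on $[0,1/2]$ and $k!\le e\sqrt k(k/e)^k$,
\[
\binom mk\ge\frac{m^k}{k!}e^{-k^2/m}\ge\Big(\frac{em}k\Big)^k\frac{e^{-k^2/m}}{e\sqrt k}.
\]
Therefore
\[
\KL(R\|\pi)\le r+uk+k\log(1/u)-k+1+\tfrac12\log k+k^2/m.
\]
Substituting into \eqref{eq:mix} gives $\TC(\PP_\tau)\le r+ku\log(1/u)+u(1+\frac12\log k+k^2/m)$, which implies \eqref{eq:hard}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In both parts we change a fixed nonnegative function to the value $-1$ at one point $v$, chosen from $2^n$ candidates. The argument for \eqref{eq:hit} bounds the probability of finding $v$ with $B$ evaluations by $(B+1)2^{-n}$.

(a) Start from the zero function. Then $\PP_\tau=(1-u)\mathrm{Unif}(\X)+u\delta_v$. Both components are products, so $\eta_\tau\le\min\{u,1-u\}\le1/2$. At $\tau=1/n$ we have $1-u\le(2/e)^n$. For large $n$, this gives $\TC(\PP_\tau)\le nH(1-u)=e^{-\Omega(n)}$.

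(b) Start from $\#\{i\mid x_i\ge2\}$, whose reference $\PP^0_\tau$ is a product, and take $v\in\{2,3\}^n$. Then $\PP_\tau=(1-u)\PP^0_\tau+u\delta_v$ with $u\le e^{1/\tau}2^{-n}$. If $1/\tau\le n/2$, then $\PP_\tau$ is within total variation $(\sqrt e/2)^n$ of $\PP^0_\tau$. If $1/\tau>n/2$, it is within $ne^{-n/2}$ of $(1-u)\mathrm{Unif}(\{0,1\}^n)+u\delta_v$. This last law is a Markov chain, because each coordinate reveals the component.

For $Y\sim\PP_\tau$, the least KL divergence to a Markov chain equals $H(Y_1)+\sum_{i\ge2}H(Y_i\mid Y_{i-1})-H(Y)$. This is a signed sum of at most $2n$ entropies of marginal laws, and it vanishes on Markov chains. A change of at most $\xi\le1/2$ in total variation changes each of these entropies by at most $\xi n\log4+H(\xi)$, by Fano's inequality for an optimal coupling. The sum is therefore $e^{-\Omega(n)}$, uniformly in $\tau$.
\end{proof}

\end{document}
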